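# Positivity determines the phases: off-grid crystallographic phase retrieval and a quasi-Bayesian estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase problem of crystallography asks for $s$ atoms, placed anywhere in a continuous unit cell, given the moduli of their low-order Fourier coefficients. Direct methods rest on the belief that nonnegativity of the density makes up for the missing phases. We prove this for random structures. If the atoms are independent and dilute at the scale of the resolution, then with high probability every nonnegative measure with the same mass and intensities is a translate or an inversion of the true one. No grid, sparsity constraint or knowledge of the atomic weights is used. For uniformly placed atoms the lowest $s\,\mathrm{polylog}(s)$ reflections suffice, whereas earlier off-grid guarantees need order $s^2$. The result also covers every well-separated structure after a local random perturbation. It comes with a stability bound whose constant does not grow with the structure. Consequently, a Gibbs posterior with a folded Student prior attains squared error $O(\sigma^2s\log(m)/m)$ from $m$ noisy reflections.

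## 1. Introduction

Phase retrieval is the reconstruction of a signal from the moduli of linear measurements. For Gaussian sensing vectors, an $s$-sparse vector in $\mathbb R^p$ can be estimated from $m$ noisy intensities with squared error of order $\sigma^2s\log(p)/m$ [1, 2]. Mai [3] proposed a quasi-Bayesian method for this model, based on a scaled Student prior, and pointed to optics as a next application. The analysis first bounds a prediction risk and then converts it into an estimation error through a stability inequality.

Diffraction experiments measure Fourier intensities, and there the stability inequality is the difficulty. Even uniqueness can fail, as Patterson's homometric structures show [4]. Karle and Hauptman [5] derived constraints on the phases from nonnegativity of the electron density. Together with the model of randomly placed atoms [6], this idea underlies direct methods and their maximum-entropy versions [7]. To our knowledge, it has not been proved that positivity determines a large structure from a number of reflections comparable to the number of atoms.

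Most rigorous work places the atoms on a grid of $p$ points and compares the signal with other sparse signals. With zero padding, Jaganathan, Oymak and Hassibi [8] recover random signals up to sparsity $p^{1/2-\epsilon}$, and robustly up to $p^{1/4-\epsilon}$. Bendory and Edidin [9] conjecture generic uniqueness in the periodic model. Among the gaps between that model and practice they list non-generic weights, noise and continuous positions. Ghosh and Rigollet [10] obtain local results for collision-free supports, which typically requires $s=o(p^{1/3})$, and for symmetric signals up to $p/\log^5p$. See also the recent preprint [11] on stability in the sparse problem. The use of a known $\ell_1$ norm as a constraint goes back to [12].

Off the grid, the guarantees we know first resolve all the interatomic vectors, which takes order $s^2$ intensities [13, 14]. Positivity is known to suffice when the phases are given [15, 16].

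In this paper we prove uniqueness and stability without phases, off the grid, from a nearly linear number of low frequencies, against all nonnegative measures. In this regime the interatomic vectors are far from resolved, since a resolution cell may contain $s/\mathrm{polylog}(s)$ of them. We then deduce a quasi-Bayesian guarantee of the same order as for Gaussian sensing vectors.

The main tool is an inverse theorem (Lemma 5). Convolution with a dense random vector is a near isometry on sparse vectors [17]. Convolution with a random set of atoms is not. We show that it fails only on functions that correlate with a translate or an inversion of that set. Averaging over the atoms then reduces the phase problem to the case of one atom, where positivity decides it.

Section 2 presents the problem and the estimator, Section 3 the results, and Section 4 concludes. All proofs are in Appendix A.

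## 2. Problem and method

### 2.1 The phase problem off the grid

Fix a dimension $d\ge1$ and measure lengths in units of the resolution. The unit cell is $\mathbb T=(\mathbb R/n\mathbb Z)^d$, with $n$ an integer. Put $p=n^d$ and $L=\log p$. For $\xi\in\Xi=(\mathbb Z/n)^d$, let $\hat\mu(\xi)=\int e^{-2\pi i\xi\cdot x}\mu(dx)$. The unknown structure and its mass are
$$\mu^*=\frac1{\sqrt s}\sum_{i=1}^sw_i\delta_{x_i},\qquad Z=\mu^*(\mathbb T).$$
We observe
$$y_\xi=|\hat\mu^*(\xi)|^2+\varepsilon_\xi,\qquad \xi\in\mathcal A=\{\xi\in\Xi:\tau\le|\xi|\le1\},\quad\tau=L^{-30}.$$
There are $m=\#\mathcal A\asymp p$ reflections. The lowest frequencies, which a beam stop would hide, are not needed.

Intensities are invariant under the maps $g:x\mapsto y\pm x$. For a finite nonnegative measure $\mu$, define
$$\operatorname{dist}(\mu,\mu^*)^2=\min_g\frac1m\sum_{2\tau\le|\xi|\le1/2}|\hat\mu(\xi)-\widehat{g\mu^*}(\xi)|^2 .$$
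This is the error in the complex coefficients, phases included. The misfit of $\mu$ is $\mathcal E(\mu)=\Delta(\mu)+M(\mu)$, where
$$\Delta(\mu)^2=\frac1m\sum_{\xi\in\mathcal A}\big(|\hat\mu(\xi)|^2-|\hat\mu^*(\xi)|^2\big)^2,\qquad M(\mu)=\frac{(\mu(\mathbb T)-Z)_+}{\sqrt s}.$$

### 2.2 A quasi-Bayesian approach

Suppose that $Z$ is known, as it is when the chemical composition is known. Let $\mathcal G\subset\mathbb T$ be the grid of spacing $p^{-5}$. It serves only to define the prior. For $\theta\in(0,\infty)^{\mathcal G}$, put
$$\mu_\theta=\frac Z{\|\theta\|_1}\sum_{x\in\mathcal G}\theta_x\delta_x,\qquad \pi(\theta)\propto\prod_{x\in\mathcal G}(\varsigma^2+\theta_x^2)^{-2},\qquad\varsigma=\frac1{4p^5\#\mathcal G}.$$
This is the prior of [3, 18], restricted to positive coordinates. The Gibbs posterior is
$$\hat\pi_\lambda(\theta)\propto\exp\Big[-\frac\lambda{4m}\sum_{\xi\in\mathcal A}\big(|\hat\mu_\theta(\xi)|^2-y_\xi\big)^2\Big]\pi(\theta).$$
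It depends on neither $s$ nor the individual weights.

## 3. Theoretical guarantees

### 3.1 Assumptions

Below, $A$ is a sufficiently large constant depending only on $d$.

**Assumption 1.** The weights are deterministic, $K^{-1}\le w_i\le K$, $\sum_iw_i^2=s$, and $s\ge L^A$.

**Assumption 2.** The positions $x_i$ are independent. Their densities $f_i$ satisfy $\sum_if_i\le L^{-A}$ on $\mathbb T$, and $|\hat f_i(\xi)|\le p^{-2}$ for $|\xi|\ge\tau/2$.

**Assumption 3.** The $\varepsilon_\xi$ are independent of each other and of the atoms, and $\mathbb Ee^{t\varepsilon_\xi}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

Assumption 1 allows equal atoms. It normalizes the mean intensity to about one, so $\Delta$ and $\operatorname{dist}$ are relative errors. Assumption 2 covers two main examples.

- *Uniform atoms.* The $x_i$ are uniform on $\mathbb T$ and $s\le p/L^A$. Clusters that the data do not resolve are allowed.
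- *Perturbations of an arbitrary structure.* Take any points $x_i^0$ at mutual distance at least $R_0\ge L^{A+1}$, and move them independently by $\mathcal N(0,R_0^2I_d)$. The $x_i^0$ may form a lattice, belong to a homometric pair, or fill only a small part of the cell.

### 3.2 Main results

**Theorem 1.** *Under Assumptions 1 and 2 there is $C=C(d,K)$ such that, for $n\ge C$, with probability at least $1-p^{-10}$ the following hold for all finite nonnegative measures $\mu$ on $\mathbb T$.*

1. *If $\mathcal E(\mu)=0$, then $\mu=g\mu^*$ for some $g$.*
2. *If $\mathcal E(\mu)\le L^{-A}$, then $\operatorname{dist}(\mu,\mu^*)\le C\,\mathcal E(\mu)$.*
3. *If $\mathcal E(\mu)\le1$, then $\operatorname{dist}(\mu,\mu^*)\le C\,\mathcal E(\mu)^{1/4}$.*

**Remark 1.** Up to symmetry, $\mu^*$ is therefore the unique nonnegative measure of least mass with the given intensities. For uniform atoms this holds with $m\asymp s\log^As$. That is optimal up to the logarithmic factor, since there are $d(s-1)$ unknown coordinates.

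**Remark 2.** The mass condition cannot be dropped, because a real Fourier synthesis with any phases becomes nonnegative after adding a large constant. Some condition on the positions is also needed, because homometric structures exist.

**Theorem 2.** *Let Assumptions 1–3 hold with $\sigma\ge1/p$ and $\sigma^2sL/m\le L^{-2A-1}$. Take $\lambda=m/\sigma^2$. There is $C=C(d,K)$ such that, for $n\ge C$, with probability at least $1-2p^{-10}$,*
$$\mathbb E_{\theta\sim\hat\pi_\lambda}\operatorname{dist}(\mu_\theta,\mu^*)^2\le C\sigma^2\frac{s\log m}m .$$
*On the same event, a draw from $\hat\pi_\lambda$ satisfies this bound with probability at least $1-p^{-s}$.*

## 4. Conclusion

For dilute random structures, positivity and the total mass determine the phases stably from nearly as few reflections as there are unknowns. This carries the quasi-Bayesian approach over to diffraction data.

The results concern identifiability and statistical accuracy. We do not claim that the posterior can be sampled efficiently, and our logarithmic powers are far too large for practical use. It remains open whether a constant number of reflections per atom suffices, and whether the exponent in Theorem 1(3) can be raised to one.

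## Appendix A. Proofs

**Notation.** The symbols $\lesssim$ and $O(\cdot)$ hide constants depending on $d,K$. The symbols $\lessapprox$ and $\tilde O(\cdot)$ hide powers of $L$ whose exponents depend on $d$ but **not on $A$**. Put
$$\rho=L^{-A},\qquad\gamma=\rho^{1/16},\qquad\text{so that } \gamma^{-16}\le s\le\rho p.$$
We take $A$ so large that each of the finitely many bounds $\tilde O(\gamma^c)$ below, with $c>0$, is $O(\gamma^{0.9c})$. A quantity is *negligible* if it is $O(e^{-cL^4})$ for some $c>0$. "W.o.p." means with probability $1-O(p^{-40})$.

Write $\int_\Xi=p^{-1}\sum_\xi$ and $|\Omega|=\int_\Xi1_\Omega$. Norms of transforms refer to this measure, so $\|\hat f\|_2=\|f\|_2$. Unmarked norms are $L^2$ norms. A tilde on a function or measure denotes reflection. The ball of radius $r$ at the origin is $B(r)$. Put $F=\hat\mu^*$ and $S=\{x_1,\dots,x_s\}$.

Let $\mathcal B$ be the space of functions with spectrum in $B(8)$. For $f\in\mathcal B$ we use three standard facts:

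- $\|f\|_\infty\lesssim\|f\|$.
- $\sum_Q\sup_Q|f|^q\lesssim\|f\|_q^q$ for $q=1,2$, the sum running over unit cubes tiling $\mathbb T$.
- $\|f\|_\infty$ is at most twice the maximum of $|f|$ over a fixed grid of $O(p)$ points.

Define
$$\Sigma=\{u\text{ real}:\ \operatorname{supp}\hat u\subset\{\tau/2\le|\xi|\le2\},\ \|u\|\le1,\ \|u\|_1\le\sqrt s\}.$$
For $\Lambda=2,4,8,\dots$, let $T_\Lambda$ be the piecewise linear tent with peak $1$ at $\Lambda$ and support $[\Lambda/2,2\Lambda]$. Let $T_1=1-\sum_{\Lambda\ge2}T_\Lambda$.

**Windows.** Fix a smooth even probability density $\eta$ supported in $B(1)$ with $|\hat\eta(\xi)|\lesssim e^{-c|\xi|^{1/2}}$. Let $\eta_r=r^{-d}\eta(\cdot/r)$. Put
$$J=\lceil L^4\rceil,\quad R=L^{13},\quad R_1=R/\tau,\quad r_j=\tfrac12+\tfrac j{2J},\quad\mathcal A_j=\{2\tau r_{J-j}\le|\xi|\le r_j\}.$$
These shells increase from $\mathcal A_0$, the shell defining $\operatorname{dist}$, to $\mathcal A_J=\mathcal A$. For $0\le j<J$, set
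$$\hat\varphi_j=1_{B((r_j+r_{j+1})/2)}*\eta_{1/(4J)},\qquad\hat\varphi_j^\flat(\xi)=\hat\varphi_{J-1-j}\big(\tfrac\xi{2\tau}\big),\qquad\psi_j=\varphi_j-\varphi_j^\flat .$$
Then $1_{\mathcal A_j}\le\hat\psi_j\le1_{\mathcal A_{j+1}}$. Also set $\hat\varphi=1_{B(3/2)}*\eta_{1/2}$ and $\hat\psi(\xi)=\hat\varphi(\xi)-\hat\varphi(2\xi/\tau)$. Thus $\hat\psi=1$ on $\mathcal A$, and $\hat\psi$ is supported in $\{\tau/2\le|\xi|\le2\}$.

All these kernels have $L^1$ norm $O(L^{4d})$. With their first two derivatives they are negligible outside $B(R_1)$, and $\varphi_j$ is so outside $B(R)$. Since $\hat\psi_j=1$ on a fixed cube, $k_j=\psi_j*\psi_j$ satisfies
$$k_j(0)-k_j(y)=\int_\Xi\hat\psi_j^2\,(1-\cos2\pi\xi\cdot y)\asymp\min(|y|^2,1).\tag{1}$$

### Proof of Theorem 1

We work on the events of Lemmas 1 and 5. We add those of Lemma 4 for $I=\{1,\dots,s\}$, $H=1$ and $\Phi(z)=T_\Lambda(|z|)|z|^2/\Lambda$, with $2\le\Lambda\le2\sqrt s$. Their intersection has probability at least $1-p^{-10}$, and Lemmas 6–8 hold on it. Let $\mathcal E=\mathcal E(\mu)\le1$ and $e=|\hat\mu|^2-|F|^2$.

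**Step 1: a global bound.** Let $j=J-1$, $u=\psi_j*\mu$ and $\vartheta=\mathcal E^{1/2}+\gamma^{1/3}$. Then $\|u\|_1\lessapprox\sqrt s$. Lemma 1(e) gives $\|u\|^2=\|\psi_j\|^2+O(\vartheta^2)$.

Apply Lemma 6 to $u$. By (9) and Lemma 1(e),
$$\|r\|^2=\int_\Xi\hat\psi_j^2\,e\,(2-|F|^2)+\tilde O(\gamma)\lesssim\vartheta^2 .$$
By (8), $\|c_+\|^2+\|c_-\|^2=\|\psi_j\|^2+O(\vartheta^2)$.

Let $\nu_+$ and $\nu_-$ be the restrictions of $\tilde\omega*\mu$ and $\omega*\mu$ to $U_3$. The sets $\pm x_i+U_3$, for good $i$, are disjoint. So these two nonnegative measures have combined mass at most $(\sqrt s/W)\mu(\mathbb T)\le1+O(\vartheta)$.

On $U_2$, the functions $\psi_j*\nu_+$ and $\psi_j*\nu_-$ differ negligibly from $\tilde\omega*u$ and $\omega*u$. Hence (12) gives
$$\sum_\pm\int\langle c_\pm,\psi_j(\cdot-y)\rangle\,\nu_\pm(dy)=\|\psi_j\|^2+O(\vartheta).$$
For some sign and some $y$, therefore, $\langle c_\pm,\psi_j(\cdot-y)\rangle\ge\|\psi_j\|^2-O(\vartheta)$. This implies
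$$\|c_\pm-\psi_j(\cdot-y)\|^2+\|c_\mp\|^2\lesssim\vartheta.$$
By Lemma 1(e), the map $g:x\mapsto y\pm x$ satisfies
$$\|\psi_{J-1}*(\mu-g\mu^*)\|\lesssim\mathcal E^{1/4}+\gamma^{1/6}.\tag{2}$$
This proves part 3 when $\mathcal E\ge\gamma^{2/3}$. From now on $\mathcal E\le\gamma^{2/3}$.

**Step 2: choice of alignment and shell.** Let $g'$ minimize $\|\psi_0*(\mu-g'\mu^*)\|$. By (2), $\|\psi_0*(g\mu^*-g'\mu^*)\|\lesssim\gamma^{1/6}$. By (1) and Lemma 1(e), the quantities $\|\psi_j*(g\mu^*-g'\mu^*)\|^2$ are comparable for all $j$, up to an additive $\tilde O(\gamma)$. So (2) also holds for $g'$.

Replace $\mu$ by $g'^{-1}\mu$, and put
$$h=\mu-\mu^*,\qquad\delta_j=\|\hat h1_{\mathcal A_j}\|,\qquad D_j=\delta_j+M(\mu).$$
Then $\delta_{J-1}\lesssim\gamma^{1/6}$. Minimality over translations gives
$$\langle\tilde\mu^**h,\nabla k_0\rangle=0.\tag{3}$$

It suffices to show that $D_1\lesssim\mathcal E$. Parts 2 and 3 follow at once. Part 1 follows because $D_1=0$ forces $h=0$, by Lemmas 7 and 8.

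Assume $D_1>0$. The same two lemmas give $D_J\le e^{2L^3}D_1$. Since $J\ge L^4$, there is $1\le j\le J-3$ with $D_{j+2}\le2D_j$. Put $\delta=\delta_j$. If $\delta\le M(\mu)$ we are done. Otherwise $D_{j+2}\le4\delta$.

Put $u=\psi_j*h/\delta$. Then $1\le\|u\|\le4$, and $\|u\|_1\lessapprox\sqrt s$ by Lemma 8. Likewise $v=\psi_{j+1}*h/(P\delta)$ lies in $\Sigma$, for a fixed power $P$ of $L$. Apply Lemma 6 to this new $u$.

**Step 3: what the intensities control.** On the support of $\hat\psi_j$ we have $\hat h=P\delta\hat v$ and $e=|\hat h|^2+2\operatorname{Re}(\hat h\bar F)$. Let $\Lambda_*\ge1$ be the least power of two with $P\delta\Lambda_*\ge4\max_{\mathcal A}|F|$. Then $\delta\Lambda_*\lessapprox1$.

Where $|\hat v|\ge\Lambda_*$, the term $|\hat h|^4$ dominates the cross term of $e^2$. Hence, on this support,
$$e^2\ge4\big(\operatorname{Re}(\hat h\bar F)\big)^2+4\sum_{\Lambda\le\Lambda_*}T_\Lambda(|\hat v|)\,|\hat h|^2\operatorname{Re}(\hat h\bar F).$$
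Multiply by $\hat\psi_j^2/\delta^2$ and integrate. Level $\Lambda$ contributes
$$4P^2\delta\Lambda\operatorname{Re}\int_\Xi F\,\overline{\hat\psi_j\hat u}\;T_\Lambda(|\hat v|)\frac{|\hat v|^2}\Lambda .$$
If $\Lambda\le\delta^{-1/2}$, this is $\tilde O(\delta^{1/2})$ by Cauchy–Schwarz. Otherwise it is $\tilde O(\rho^{1/4}+\delta^{1/4})$ by Lemma 4. Only $O(L)$ levels occur, since $|\hat v|\le\sqrt s$. Their total is thus $o(1)$.

Now let $\vartheta=\mathcal E/\delta+o(1)$, where $o(1)$ is uniform in $\mu$. Identity (10) yields
$$\|r\|+\|c_-\|+\|\operatorname{Re}\hat c_+\|\lesssim\vartheta.\tag{4}$$
The remaining component, $\operatorname{Im}\hat c_+$, changes only the phases to first order.

**Step 4: what positivity controls.** Let $\chi=1_{U_4}*\eta_{R_1}$. It equals one on $U_3$ and is supported in $U_5$. Put
$$\nu=\delta^{-1}\chi\cdot(\tilde\omega*h).$$
The measure $\chi\cdot(\tilde\omega*\mu^*)$ is the unit mass at the origin. So $\nu$ is nonnegative away from the origin.

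We first bound its mass from above. Let $\chi_G=\sum_{i\text{ good}}\chi(\cdot-x_i)$. Let $\chi_B$ be the cutoff of Lemma 8 around the other atoms. The function $1-\chi_G-\chi_B$ is nonnegative and vanishes on $S$. Therefore
$$\langle\chi_G,h\rangle\le h(\mathbb T)-\langle\chi_B,h\rangle\le\sqrt s\,M(\mu)+o(\sqrt s\,\delta),$$
by Lemma 8. Thus $\nu(\mathbb T)\le O(\vartheta)$.

By Lemmas 7 and 8, $\psi_j*\nu$ is bounded by $e^{2L^3}$, and on $U_2$ it differs negligibly from $\tilde\omega*u$. Indeed, the difference is the pairing of $h/\delta$ with a function that is negligible in $C^2$. By (12) and (4),
$$\|\psi_j*\nu-c_+\|_{L^2(U_2)}\lesssim\vartheta.\tag{5}$$
Since $\psi_j$ is even, (4) and (5) give $\langle k_j,\nu\rangle=\langle c_+,\psi_j\rangle+O(\vartheta)=O(\vartheta)$. On the other hand,
$$0\le\int(k_j(0)-k_j)\,d\nu=k_j(0)\nu(\mathbb T)-\langle k_j,\nu\rangle .$$
With (1), this shows that
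$$|\nu(\mathbb T)|+\int\min(|y|^2,1)\,\nu(dy)\lesssim\vartheta.$$

Taylor's formula gives $\|\psi_j(\cdot-y)-\psi_j+1_{|y|\le1}\,y\cdot\nabla\psi_j\|\lesssim\min(|y|^2,1)$. Integrating against $\nu$, we find $t\in\mathbb R^d$ with $\|\psi_j*\nu-t\cdot\nabla\psi_j\|\lesssim\vartheta$. By (5),
$$\|c_+-t\cdot\nabla\psi_j\|\lesssim\vartheta+o(|t|).$$

Finally, $\hat\psi_j=1$ on the support of $\hat k_0$. So (3) and (11) give $\langle c_+,t\cdot\nabla k_0\rangle=o(|t|)$, whereas $\langle t\cdot\nabla\psi_j,t\cdot\nabla k_0\rangle\gtrsim|t|^2$. Hence $|t|\lesssim\vartheta$ and $\|c_+\|\lesssim\vartheta$.

By (8) and (4), $1\le\|u\|\lesssim\mathcal E/\delta+o(1)$. Thus $D_1\le2\delta\lesssim\mathcal E$. ∎

### Proof of Theorem 2

Condition on the atoms. Let $e_\theta=(|\hat\mu_\theta(\xi)|^2-|F(\xi)|^2)_{\xi\in\mathcal A}$, with Euclidean norm $|e_\theta|$. Let $\mathcal N=\{\theta:|e_\theta|\le\sigma\}$.

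Move each atom to a nearest point of $\mathcal G$, and let $\theta^\circ$ be the resulting weights. If $\|\theta-\theta^\circ\|_1\le2p^{-5}$, then $|e_\theta|\lesssim\sqrt m\,Z^2p^{-5}$, so $\theta\in\mathcal N$. By Markov's inequality, the coordinates outside the support of $\theta^\circ$ sum to at most $p^{-5}$ with prior probability at least $1/2$. Each other coordinate is within $p^{-6}$ of $\theta_x^\circ$ with probability at least $p^{-O(1)}$. Hence $\pi(\mathcal N)\ge e^{-O(sL)}$.

The posterior is proportional to $e^\ell\pi$, where $\ell(\theta)=(2\,\varepsilon\cdot e_\theta-|e_\theta|^2)/(4\sigma^2)$. Assumption 3 gives
$$\mathbb E\int e^{\ell+|e_\theta|^2/(8\sigma^2)}d\pi\le1.$$
Jensen's inequality on $\mathcal N$ gives
$$\mathbb E\Big(\int e^\ell d\pi\Big)^{-1}\le\frac1{\pi(\mathcal N)^2}\int_{\mathcal N}\mathbb Ee^{-\ell}\,d\pi\le\frac{e^{3/8}}{\pi(\mathcal N)}.$$
Apply Markov's inequality to both. With probability at least $1-p^{-10}$,
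$$\mathbb E_{\hat\pi_\lambda}e^{|e_\theta|^2/(8\sigma^2)}\le e^{O(sL)}.$$

Outside a set of posterior mass $p^{-s}$ we thus have $\Delta(\mu_\theta)^2\lesssim\sigma^2sL/m$. Since $M(\mu_\theta)=0$, Theorem 1(2) applies there. The exceptional set contributes $O(sp^{-s})$ to the expectation, because $|\hat\mu_\theta|\le Z\le\sqrt s$. ∎

### A.1 Lemmas

For $I\subset\{1,\dots,s\}$, let
$$a_I=s^{-1/2}\sum_{i\in I}w_i(\delta_{x_i}-f_i\,dx).$$
For the full index set, $|\hat a_I-F|\lesssim1/p$ on $\{|\xi|\ge\tau/2\}$. For fixed $I$ and $f\in\mathcal B$, Bernstein's inequality on a grid gives, w.o.p.,
$$\sqrt s\,\|a_I*f\|_\infty\lessapprox\sqrt\rho\,\|f\|+\|f\|_\infty.\tag{6}$$

**Lemma 1 (typical configurations).** *The following hold w.o.p.*

*(a) The atoms are $p^{-50}$-separated, and every ball of radius $10R_1$ contains at most $L$ of them.*

*(b) Every unit ball contains $\tilde O(\rho s)$ of the sums $x_i+x_j$ and of the differences $x_i-x_j$ with $i\ne j$.*

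*(c) For a fixed $I$, $|\hat a_I|\lesssim\sqrt L$ on $B(8)$. In particular $|F|\lesssim\sqrt L$ on the support of $\hat\psi$.*

*(d) For all $z=\sum_i\zeta_i\delta_{x_i}$ and $\Omega\subset B(8)$, we have $\|1_\Omega\hat z\|\lessapprox(\rho+|\Omega|)^{1/2}\|\zeta\|_2$.*

*(e) For $j+k\in\{2,4\}$ and all $f\in L^1$,*
$$\Big|\int_\Xi\hat\psi^2\hat f\,\big(F^j\bar F^k-j!\,1_{j=k}\big)\Big|\lessapprox s^{-1/2}\|f\|_1 .$$

*Proof.* Part (a) follows from union and Chernoff bounds, since $\rho R_1^d=o(1)$. Part (c) is Hoeffding's inequality.

For (b), fix $I$ and $y$, and condition on the atoms outside $I$. By (a), the function $x\mapsto\#\{j\notin I:|x\pm x_j-y|\le2\}$ is at most $L$. Its integral is $O(s)$. By Bernstein's inequality, its sum over $(x_i)_{i\in I}$ is $\tilde O(\rho s)$. Take a union over a grid of $y$ and over the $O(L)$ sets $I$ defined by a binary digit of the index. This covers all pairs $i\ne j$. The sums $2x_i$ are covered by (a).

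For (d), a Poisson process of intensity $50Lf_i$ is nonempty with probability $1-p^{-50}$, and a random point of it has density $f_i$. Superposing these processes, we may embed $S$ w.o.p. in a sample of $N=\lceil100L\rho p\rceil$ independent uniform points.

The Rudelson–Vershynin theorem [19; 20, Theorem 12.31] states the following for the matrix of our $O(p)$ characters at these points. With probability $1-e^{-cL^4}$, every submatrix of at most $cN/L^4$ columns has squared norm at most $2N$. Splitting $\Omega$ into such blocks gives $\|1_\Omega\hat z\|^2\lesssim(N/p+L^4|\Omega|)\|\zeta\|_2^2$.

For (e), it suffices to take $\hat f=e^{2\pi i\xi\cdot y}$ with $y$ on a grid. Expanding and using Assumption 2 gives $\mathbb EF^j\bar F^k=j!\,1_{j=k}+O(1/s)$ on the support of $\hat\psi$. Cut the monomial off smoothly at $|F|\asymp L$. This changes nothing w.o.p., and changes the mean by $O(1/s)$. Let $X$ be the resulting integral.

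Resampling $x_i$ as $x_i'$ changes $X$ by
$$s^{-1/2}w_i\big(G(x_i')-G(x_i)\big)+\tilde O(1/s).$$
Here $G\in\mathcal B$ depends only on the original atoms, and $\|G\|\lessapprox1$. So the sum $V$ of the conditional mean squares of these changes is $\tilde O(N_*/s)$, where $N_*$ is the largest number of atoms in a unit cube.

We use the inequality $\|X-\mathbb EX\|_q\lesssim\sqrt q\,\|\sqrt V\|_q$ for $q\ge2$ [21, Theorem 2]. Take $q=50L$, for which $\|N_*\|_q\lesssim L$. Markov's inequality finishes the proof. ∎

The next lemma describes how (6) can fail at much smaller probabilities. It is a dual form of Talagrand's inequality.

**Lemma 2 (decomposition).** *Fix $I$, an integer $t\ge1$ and two real functions in $\mathcal B$. With probability at least $1-e^{-t}$, we can write $a_I=\bar a+z_1+z_2$, where:*

- *$\bar a$ satisfies (6) for both functions;*
- *$z_1\in\mathcal B$ and $\|z_1\|\lessapprox\sqrt{t\rho/s}$;*
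- *$z_2=\sum_i\zeta_i\delta_{x_i}$, with $\|\zeta\|_1\lessapprox t/\sqrt s$ and $\|\zeta\|_2\lessapprox\sqrt{t/s}$.*

*Proof.* Let $\mathcal F_0$ consist of the reflected grid translates of the two functions, scaled so that $\sqrt\rho\|f\|+\|f\|_\infty=\sqrt s$. Let $\mathcal F$ be the set of $f$ in the absolutely convex hull of $\mathcal F_0$ with $\|f\|^2\le s/(t\rho)$. Write $[f]$ for $f$ clipped at $\pm\sqrt s/t$, and put $X=\sup_{f\in\mathcal F}|\langle[f],a_I\rangle|$.

Symmetrization, the contraction principle and Bernstein's inequality over $\mathcal F_0$ give $\mathbb EX\lessapprox1$. For independent centered summands bounded by $b$, with total variance at most $v$, Talagrand's inequality [22] gives $X\lesssim\mathbb EX+\sqrt{vt}+bt$ with probability at least $1-e^{-t}$. Here $b,v\lesssim1/t$, so $X\lessapprox1$.

Regard measures as functionals on the real functions in $\mathcal B$. Let $\mathcal K$ be the Minkowski sum of three sets:

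- the absolute polar of $\mathcal F_0$;
- the $L^2$ ball of radius $\sqrt{t\rho/s}$;
- $\{\sum_i\zeta_i\delta_{x_i}:\|\zeta\|_1\le t/\sqrt s,\ \|\zeta\|_\infty\le1/\sqrt s\}$.

It is closed, convex and symmetric. Let $f$ lie in its polar. Then $f\in\mathcal F$, and the $t$ largest values $|f(x_i)|$ sum to at most $\sqrt s$. Hence
$$\sum_i|f-[f]|(x_i)\le\sqrt s,\qquad\rho\int|f-[f]|\le\rho\|f\|^2\frac t{\sqrt s}\le\sqrt s .$$
So $|\langle f,a_I\rangle|\le X+2K$. By the bipolar theorem, $a_I\in(X+2K)\mathcal K$. ∎

Apply Lemma 2 to the real and imaginary parts of a fixed $f\in\mathcal B$. On that event and the event of Lemma 1(d), all $u\in\Sigma$ satisfy
$$\Big|\int_\Xi\hat a_I\hat f\hat u\Big|\lessapprox\sqrt\rho\,\|f\|+\|f\|_\infty+\sqrt{t/s}\;\|\hat f\|_\infty\big(\rho+|\operatorname{supp}\hat f|\big)^{1/2}.\tag{7}$$
Lemma 2 and (7) hold w.o.p. simultaneously over any fixed finite family $\mathcal H$, if $t\ge\log\#\mathcal H+40L$.

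**Lemma 3 (Maurey's sampling argument).** *For each integer $k\ge1$ there is a set $\mathcal N_k$ of real functions with spectrum in $B(4)$, with $\log\#\mathcal N_k\lesssim kL$, having the following property. Given $v\in\Sigma$ and at most $p^2$ bounded functions $f$, some $v'\in\mathcal N_k$ satisfies $|\langle v-v',f\rangle|\lesssim\sqrt{sL/k}\,\|f\|_\infty$ for all of them.*

*Proof.* Let $\hat\Theta(\xi)=\hat\varphi(\xi/2)$. Sampling on the grid of spacing $1/8$ gives $v=8^{-d}\sum_yv(y)\Theta(\cdot-y)$, with $\sum_y|v(y)|\lesssim\sqrt s$. So $v$ is a convex combination of the $O(p)$ functions $\pm C\sqrt s\,\Theta(\cdot-y)$, for a constant $C$. Average $k$ independent draws from this combination and apply Hoeffding's inequality. ∎

In the next lemma the accuracy of the approximation varies with the size of $\hat v$, as in [23].

**Lemma 4 (large Fourier coefficients).** *Fix $I$, a multiplier $H$ with $|H|\le1$, and $\Lambda\ge2$. Fix an $O(1)$-Lipschitz function $\Phi:\mathbb C\to\mathbb C$ vanishing outside $\{\Lambda/2\le|z|\le2\Lambda\}$. W.o.p., for all $u,v\in\Sigma$,*
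$$\Big|\int_\Xi\hat a_IH\hat u\,\Phi(\hat v)\Big|\lessapprox\kappa:=(\sqrt\rho+1/\Lambda)^{1/2}.$$

*Proof.* We may assume $\kappa\le1/4$, by Cauchy–Schwarz. We may also assume $\Lambda\le2\sqrt s$, since otherwise $\Phi(\hat v)=0$.

Lemma 3, with $k\lessapprox s/(\kappa\Lambda)^2$, gives $v'$ with $\|\hat v-\hat v'\|_\infty\le\kappa\Lambda$. Both $\Phi(\hat v)$ and $\Phi(\hat v')$ vanish outside $\{|\hat v|\ge\Lambda/4\}$, a set of measure $O(\Lambda^{-2})$. Replacing $v$ by $v'$ therefore costs $\tilde O(\kappa)$.

The function $f$ with $\hat f=H\Phi(\hat v')$ has $\|f\|\lesssim1$, $\|f\|_\infty\lesssim1/\Lambda$ and $\|\hat f\|_\infty\lesssim\Lambda$. Apply (7) over all $v'\in\mathcal N_k$, with $t\lessapprox k$. The resulting bound is $\tilde O(\kappa^2+\kappa^2/\kappa)$. ∎

**Lemma 5 (inverse theorem).** *With probability $1-O(p^{-20})$, for all $u,v\in\Sigma$,*
$$\Big|\int_\Xi(|F|^2-1)\,\hat u\bar{\hat v}\Big|+\Big|\int_\Xi\bar F^2\hat u\hat v\Big|\lessapprox\gamma+\|\mu^**v\|_\infty+\|\tilde\mu^**v\|_\infty .$$

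*Proof.* Fix $I$. Let $a=a_I$, and let $b$ be $a_{I^c}$ or its reflection. These are independent. We first show that, with probability at least $1-p^{-30}$, all $u,v\in\Sigma$ satisfy
$$\Big|\int_\Xi\hat a\hat b\hat u\hat v\Big|\lessapprox\beta:=\gamma+\|a*v\|_\infty+\|b*v\|_\infty.\tag{$*$}$$

*Step 1: replace $v$ by a member of a small family.* Let $\hat\Theta(\xi)=\hat\varphi(\xi/4)$. Two uses of (6) give
$$\|\Theta*a\|_\infty+\|\Theta*b\|_\infty\lessapprox s^{-1/2},\qquad\|\Theta*a*b\|_\infty\lessapprox\sqrt{\rho/s}.$$
In particular $\|a*b*u\|_\infty\lessapprox\gamma^8$.

Let $\Lambda_0\asymp\gamma^{-7}$ be a power of two. Apply Lemma 3 with $k=\lceil L^2s\gamma^{12}\rceil\ge\gamma^{-4}$. As test functions take the characters, the reflected grid translates of $\Theta*a$ and $\Theta*b$, and the reflection of $a*b*u$. We obtain $v'$ with $\|\hat v-\hat v'\|_\infty\le\gamma\Lambda_0$ and
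$$\|a*(v-v')\|_\infty+\|b*(v-v')\|_\infty+\Big|\int_\Xi\hat a\hat b\hat u(\hat v-\hat v')\Big|\lessapprox\gamma .$$

Let $\Phi(z)=z\sum_{\Lambda>\Lambda_0}T_\Lambda(|z|)$, and define the real function $q$ by $\hat q=\hat v'-\Phi(\hat v')$. Then $\|\hat q\|_\infty\lesssim\gamma^{-7}$. As in Lemma 4, $\|\Phi(\hat v)-\Phi(\hat v')\|\lesssim\gamma$ and $\|\Phi(\hat v')\|_1\lesssim\gamma^7$.

Apply Lemma 4 conditionally on $b$, with $H$ proportional to $\hat b1_{B(8)}$, and sum over the levels. This gives $|\int_\Xi\hat a\hat b\hat u\,\Phi(\hat v)|\lessapprox\gamma$. So it suffices to bound $\int_\Xi\hat a\hat b\hat u\hat q$. Here
$$\|a*q\|_\infty+\|b*q\|_\infty\lessapprox\beta,$$
and $q$ lies in a deterministic family of log-cardinality $\tilde O(s\gamma^{12})$.

*Step 2: replace $a$ by a few atoms.* Condition on $b$. Apply Lemma 2 to $a$, with the functions $b*q$ and $q$, for all $q$ in the family. We get $a=\bar a+z_1+z_2$ with
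$$\|z_1\|\lessapprox\gamma^{14},\qquad\|\zeta\|_1\lessapprox\sqrt s\,\gamma^{12},\qquad\|\zeta\|_2\lessapprox\gamma^6 .$$
The contribution of $\bar a$ to the integral is at most $\sqrt s\|\bar a*b*q\|_\infty\lessapprox\gamma^8\gamma^{-7}+\beta$. That of $z_1$ is $\tilde O(\gamma^7)$.

It remains to bound $\int_\Xi\hat b\hat u\hat g$, where $g=z_2*q$. Lemma 1(d) gives $\|g\|\lessapprox\gamma^{-1}$. Moreover,
$$\|g\|_\infty\le\|a*q\|_\infty+\|\bar a*q\|_\infty+\|z_1*q\|_\infty\lessapprox\beta+\gamma^{-7}s^{-1/2}+\gamma^7\lessapprox\beta .$$

*Step 3: use the randomness of $b$.* Keep the $\lceil s\gamma^8\rceil$ largest coefficients of $z_2$. The others have $\ell_2$ norm at most $\|\zeta\|_1/\sqrt{s\gamma^8}\lessapprox\gamma^8$. Round the retained coefficients and positions to precision $p^{-10}$, and call the result $z'$. By Lemma 1(d), $\|g-z'*q\|\lessapprox\gamma$.

The set $\Omega=\{|\hat z'\hat q|>\gamma^{-3}\}$ has measure $\tilde O(\gamma^4)$. Lemma 1(d) again gives
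$$\|1_\Omega\hat g\|\lessapprox\gamma^{-7}\gamma^2\gamma^6=\gamma.$$
Define $g'$ by $\hat g'=\hat z'\hat q\,1_{\Omega^c}$. Then
$$\|g-g'\|\lessapprox\gamma,\qquad\|g'\|\lessapprox\gamma^{-1},\qquad\|g'\|_\infty\lessapprox\beta,\qquad\|\hat g'\|_\infty\le\gamma^{-3}.$$

The function $g'$ is determined by $(z',q)$. It therefore lies in a deterministic family of log-cardinality $\tilde O(s\gamma^8)$. Applying (7) to $b$ over this family gives
$$\Big|\int_\Xi\hat b\hat u\hat g'\Big|\lessapprox\gamma^8\gamma^{-1}+\beta+\gamma^4\gamma^{-3}\lessapprox\beta .$$
This proves $(*)$.

*Step 4: remove the decoupling.* Now choose $I$ uniformly at random. By Markov's inequality, with probability $1-O(p^{-20})$ over the atoms, $(*)$ holds for all but a fraction $p^{-10}$ of the sets $I$. For the exceptional sets the integral is $O(s)$.

Write $a^i=a_{\{i\}}$ and $a^\circ=\sum_ia^i$. Fix such atoms and $v\in\Sigma$. Lemma 1(a) gives $\sum_i|a^i*v(y)|^2\lessapprox1/s$ for every $y$. By Hoeffding's inequality in $I$, w.o.p.
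$$\|a_I*v-\tfrac12a^\circ*v\|_\infty\lessapprox s^{-1/2}.$$
The same holds for $I^c$ and for the reflections. Finally,
$$|\hat a^\circ|^2=\sum_i|\hat a^i|^2+4\,\mathbb E_I\big[\hat a_I\overline{\hat a_{I^c}}\big],\qquad(\hat a^\circ)^2=\sum_i(\hat a^i)^2+4\,\mathbb E_I[\hat a_I\hat a_{I^c}].$$
On $\{\tau/2\le|\xi|\le2\}$, the first diagonal sum is $1+O(p^{-2})$. The second is $\tilde O(s^{-1/2})$ w.o.p., by Hoeffding's inequality. There $\hat a^\circ=F+O(1/p)$. Since $\Sigma$ is invariant under reflection, averaging $(*)$ over $I$ proves the lemma. ∎

**Lemma 6 (structure).** *Work on the events of Lemmas 1 and 5. Let $u$ be real with spectrum in $\mathcal A$, $\|u\|\lessapprox1$ and $\|u\|_1\lessapprox\sqrt s$. Then*
$$u=c_+*\mu^*+c_-*\tilde\mu^*+r,$$
*where $c_\pm=\psi*c_\pm^0$ are real, $\|c_\pm^0\|_1\lessapprox1$, and*
$$\|u\|^2=\|r\|^2+\|c_+\|^2+\|c_-\|^2+\tilde O(\gamma),\tag{8}$$
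$$\int_\Xi(2-|F|^2)|\hat u|^2=\|r\|^2+\tilde O(\gamma),\tag{9}$$
$$2\|\operatorname{Re}(\hat u\bar F)\|^2=\|r\|^2+2\|c_-\|^2+4\|\operatorname{Re}\hat c_+\|^2+\tilde O(\gamma),\tag{10}$$
$$\|\tilde\mu^**u-c_+\|_\infty\lessapprox\gamma.\tag{11}$$

*There is also a finite set $Y=-Y$ containing $0$ with the following properties. Put $U_k=Y+B(kR_1)$. Call $i$ good if $x_i+U_5$ meets no $x_j+U_5$ with $j\ne i$, and no $-x_j+U_5$. Then all but $\tilde O(\gamma^{12})s$ indices are good, and $c_\pm$ are negligible outside $U_2$. With*
$$W=\sum_{i\text{ good}}w_i,\qquad\omega=\frac{\sqrt s}W\sum_{i\text{ good}}\delta_{x_i},$$
*we have*
$$\|\tilde\omega*u-c_+\|_{L^2(U_2)}+\|\omega*u-c_-\|_{L^2(U_2)}\lesssim\|r\|+\tilde O(\gamma).\tag{12}$$

*Proof.* Let $\alpha_+=\tilde\mu^**u$ and $\alpha_-=\mu^**u$. Put $\Gamma=\{\max_\pm|\alpha_\pm|>\gamma\}$ and $c_\pm^0=\alpha_\pm1_\Gamma$.

*The set $\Gamma$ is small.* Suppose that $|\alpha_+|>\gamma$ at $N$ points $y_l$ at mutual distance at least one. We have $\alpha_+(y)=\langle u,(\psi*\mu^*)(\cdot-y)\rangle$. By Lemma 1(e), the Gram matrix of these translates has entries $\psi*\psi(y_l-y_{l'})+\tilde O(\gamma^8)$. Its norm is $\tilde O(1+N\gamma^8)$.

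Hence $N\gamma^2\lessapprox1+N\gamma^8$, so $N\lessapprox\gamma^{-2}$. The same holds for $\alpha_-$. We can thus choose $Y$ with $\#Y\lessapprox\gamma^{-2}$ and $\Gamma\subset Y+B(1)$.

The decay of $\psi$ makes $c_\pm$ negligible outside $U_2$. The set $U_5+U_5$ is covered by $\tilde O(\gamma^{-4})$ unit balls. By Lemma 1(b), there are $\tilde O(\gamma^{12})s$ bad indices.

*The $L^1$ bound.* We have
$$\|c_\pm^0\|_1\le Ks^{-1/2}\sum_i\int_{\pm x_i+\Gamma}|u|.$$
By disjointness, the good indices contribute at most $K\|u\|_1/\sqrt s\lessapprox1$. The function $\sum_{i\text{ bad}}1_{\pm x_i+\Gamma}$ has integral $\tilde O(\gamma^{10}s)$, and supremum $\tilde O(\gamma^{-2})$ by Lemma 1(a). By Cauchy–Schwarz, the bad indices contribute $\tilde O(\gamma^4)$.

So $\|c_\pm^0\|_1\lessapprox1$. Consequently $r$ and $u_0=u-r$ lie in $\tilde O(1)\Sigma$.

*The identities.* By Lemma 1(b), the measures $\tilde\mu^**\mu^*-\delta_0$ and $\mu^**\mu^*$ give mass $\tilde O(\rho)$ to every unit ball. Also $\alpha_\pm-c_\pm=\psi*(\alpha_\pm1_{\Gamma^c})$ is uniformly $\tilde O(\gamma)$. This gives (11) and
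$$\|\tilde\mu^**r\|_\infty+\|\mu^**r\|_\infty\lessapprox\gamma .$$
Thus $\langle r,u_0\rangle=\tilde O(\gamma)$. By Lemma 5, each of its two symmetric bilinear forms changes by $\tilde O(\gamma)$ when $(u,u)$ is replaced by $(u_0,u_0)$.

Expand $\hat u_0=\hat c_+F+\hat c_-\bar F$ and use Lemma 1(e). Up to $\tilde O(\gamma)$,
$$\|u_0\|^2=\int_\Xi(|F|^2-1)|\hat u_0|^2=\|c_+\|^2+\|c_-\|^2,\qquad\int_\Xi\bar F^2\hat u_0^2=2\int_\Xi\hat c_+^2 .$$
These give (8) and (9). With $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}(z^2)$, they give (10).

*The averages.* The measures $\tilde\omega*\mu^*-\delta_0$ and $\tilde\omega*\tilde\mu^*$ also give mass $\tilde O(\rho)$ to unit balls. So $\tilde\omega*u=c_++\tilde\omega*r+\tilde O(\rho)$ uniformly. The volume of $U_2$ is $\tilde O(\gamma^{-2})$. Cauchy–Schwarz and disjointness give
$$\|\tilde\omega*r\|_{L^2(U_2)}\le(s/W)\|r\|\lesssim\|r\|.$$
The argument for $\omega*u$ is the same. This proves (12). ∎

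In the last two lemmas, Lemma 1(a) holds, $\mu\ge0$ and $h=\mu-\mu^*$. The first uses a nonnegative polynomial vanishing on the atoms, a classical device (see [15, 16]). Its crude constant lets us discard negligible test functions, however small $h$ is.

**Lemma 7 (extrapolation).** *For every $f\in C^2(\mathbb T)$,*
$$|\langle f,h\rangle|\le e^{L^3}\|f\|_{C^2}\max_{|\xi|\le1/4}|\hat h(\xi)|.$$

*Proof.* Call a trigonometric polynomial *moderate* if its coefficients have absolute sum $e^{O(L^2)}$. Let $E_a(x)=e^{2\pi ix^{(a)}/n}$ for $1\le a\le d$. Let $\hat\phi$ be proportional to $\eta(16\xi)$, with $\phi(0)=1$. Consider
$$\phi(x-x_i)\prod_{j\ne i,\ |x_j-x_i|\le R}\frac{E_a(x)-E_a(x_j)}{E_a(x_i)-E_a(x_j)},$$
where $a=a(i,j)$ is a coordinate in which $x_i$ and $x_j$ differ most.

By Lemma 1(a), these functions are moderate and have spectrum in $B(1/9)$. Their matrix of values on $S$ differs negligibly from the identity. Inverting it gives moderate $\ell_i$ with spectrum in $B(1/9)$ and $\ell_i(x_j)=1_{i=j}$.

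Put $g_{ia}=\ell_i\,(E_a-E_a(x_i))$ and
$$Q=\Big|1-\sum_i\ell_i\Big|^2+\sum_{i,a}|g_{ia}|^2 .$$
Then $Q$ is moderate, vanishes on $S$ and has spectrum in $B(1/4)$. At every point, either $|1-\sum_i\ell_i|\ge1/2$ or some $|\ell_i|\ge1/(2s)$. Hence $Q(x)\ge p^{-O(1)}\min_i|x-x_i|^2$.

The function $\ell_ig_{ia}$ vanishes on $S$. Its gradient vanishes on $S\setminus\{x_i\}$, and at $x_i$ it is a multiple of the $a$-th basis vector, of modulus $2\pi/n$. So some combination $f^\circ$ of the $\ell_i$ and $\ell_ig_{ia}$ matches $f$ and $\nabla f$ on $S$.

If $\|f\|_{C^2}\le1$, then $f^\circ$ is moderate, with spectrum in $B(1/4)$. Taylor's formula gives $|f-f^\circ|\le e^{O(L^2)}Q$. Since $\mu\ge0$,
$$|\langle f,h\rangle|\le|\langle f^\circ,h\rangle|+e^{O(L^2)}\langle Q,h\rangle\le e^{O(L^2)}\max_{|\xi|\le1/4}|\hat h(\xi)|.\qquad∎$$

**Lemma 8 (positivity makes the error sparse).** *Let $0\le j<J$ and $D_{j+1}=\|\hat h1_{\mathcal A_{j+1}}\|+M(\mu)$. Then*
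$$\|\varphi_j*h\|_1\le L^{11d}\sqrt s\,D_{j+1},\qquad\|\psi_j*h\|_1\lessapprox\sqrt s\,D_{j+1}.$$
*If $S'\subset S$ has $\tilde O(\gamma^{12})s$ points, then $\chi_B=1_{S'+B(R)}*\eta_R$ satisfies $|\langle\chi_B,h\rangle|\le o(1)\sqrt s\,D_{j+1}$.*

*Proof.* Let $v=\varphi_j*h$, $N_k=S+B(kR)$ and $\chi_k=1_{N_k}*\eta_R$. We have $|\hat h|\le\|v\|_1$ on $B(1/2)$. By Lemma 7, pairing $h$ with a function that is negligible in $C^2$ gives a negligible multiple of $\|v\|_1$.

The function $\chi_1-\varphi_j*\chi_1$ is negligible in $C^2$, by the decay of $\hat\eta$. The function $1-\chi_1$ is nonnegative, vanishes on $S$ and equals one off $N_2$. Therefore
$$\mu(\mathbb T\setminus N_2)\le\langle1-\chi_1,h\rangle\le\sqrt s\,M(\mu)+\int_{N_2}|v|+p^{-1}\|v\|_1 .$$
Split $h=(1-\chi_3)\mu+\chi_3h$. For $x\notin N_5$, the function $\varphi_j(x-\cdot)\chi_3$ is negligible in $C^2$. Hence
$$\int_{\mathbb T\setminus N_5}|v|\le\|\varphi_j\|_1\,\mu(\mathbb T\setminus N_2)+p^{-1}\|v\|_1 .$$
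Combining the two bounds gives
$$\|v\|_1\lesssim L^{4d}\Big(\sqrt s\,M(\mu)+\int_{N_5}|v|\Big).\tag{13}$$

Next, $v=\psi_j*h+\varphi_j^\flat*v$ and $|\varphi_j^\flat|\lesssim\tau^d$. By Lemma 1(a),
$$\big\||\varphi_j^\flat|*1_{N_5}\big\|_\infty\lesssim\tau^dLR^d=L^{1-17d}.$$
Every measurable $N\subset N_5$ thus satisfies
$$\int_N|v|\le\operatorname{vol}(N)^{1/2}D_{j+1}+O(L^{1-17d})\|v\|_1.\tag{14}$$

Take $N=N_5$, of volume $O(sL^{13d})$, and absorb the last term into the left side of (13). This proves the first bound. The second follows from $\psi_j*h=v-\varphi_j^\flat*v$.

Finally, $\langle\chi_B,h\rangle=\langle\chi_B,v\rangle+O(p^{-1}\|v\|_1)$. Apply (14) with $N=S'+B(2R)$. This bounds $|\langle\chi_B,h\rangle|$ by $\big(\tilde O(\gamma^6)+O(L^{1-6d})\big)\sqrt s\,D_{j+1}$. ∎
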